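# Source sink flows with several batch sizes: an approximation scheme and a tight threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of buying capacity in batches so that one commodity can be shipped through a network at minimum cost. There are $L$ batch sizes, and both the batch prices and the flow costs depend on the arc. For fixed $L$ and a fixed number of sources and sinks, we give a polynomial time approximation scheme. The batch sizes are arbitrary input integers, and no capacity is exceeded. The scheme rests on a structure theorem: some near optimal flow uses a bounded number of paths, whose weights depend neither on the graph nor on the costs. Under the same assumptions we obtain, for each fixed $\varepsilon>0$, a polynomial size extended formulation with integrality gap at most $1+\varepsilon$. When $L$ is part of the input and numbers are written in binary, we show that no polynomial algorithm has ratio $2-\varepsilon$ unless P = NP, even for one source and one sink in an undirected graph. The ratio 2 of the shortest path heuristic is therefore best possible.

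*Keywords:* Network loading; Approximation scheme; Hardness of approximation; Extended formulation

## 1. Introduction

The multi-facility, one-commodity (MFOC) network design problem is defined on a directed graph $G=(V,A)$ with integer supplies $b_v$ that sum to zero. The sources ($b_v>0$) and sinks ($b_v<0$) are called *terminals*. Their number is $T$, and the total supply is $d$. There are $L$ facility types, with positive integer batch sizes $C_1,\dots,C_L$. On arc $a$, a batch of type $i$ costs $w_a^i\ge0$ and a unit of flow costs $p_a\ge0$. We seek integers $y_a^i\ge0$ and a flow $f$ meeting all supplies and demands, with $f_a\le\sum_iC_iy_a^i$, so as to minimize
$$\sum_{a,i}w_a^iy_a^i+\sum_ap_af_a .$$
The data are rational and written in binary. We assume feasibility and denote the optimal value by $Z^*$. The undirected problem reduces to the directed one by replacing each edge with two opposite arcs, since opposite flows cancel.

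Magnanti and Mirchandani [11] studied the problem for one source, one sink and up to three facility types. They identified cases that reduce to a shortest path computation and showed that a shortest path heuristic is asymptotically good. Chopra, Gilboa and Sastry [3] considered two source sink cases: one batch size $C$ with flow costs (OFOC), and batch sizes $1$ and $C$ without flow costs (TFOC). They proved that both are NP-hard, and that both are polynomially solvable for bounded $\lfloor d/C\rfloor$. Together with the heuristic, this gives an approximation scheme for these two cases.

For arbitrary batch sizes, the source sink problem is also known as single pair capacitated network design with multiple copies. It has a simple 2-approximation; see Chakrabarty et al. [2]. We know of no earlier improvement on this ratio in general graphs, even for two arbitrary batch sizes with flow costs. Among related results, concave cost flow is polynomially solvable for a fixed number of terminals [5], splittable buy-at-bulk facility location has an approximation scheme on trees [12], and undirected cable installation for many pairs has a logarithmic approximation [8]. The strong lower bounds for a single pair in [2, 9] concern the model in which an edge can be bought only once.

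We prove two complementary results. First, if $L$ is unrestricted, the ratio 2 for one source and one sink cannot be improved unless P = NP. Second, for every fixed $L$ and $T$, MFOC has a polynomial time approximation scheme. The bound on $T$ cannot be dropped either, because the case $L=1$ with $C_1=d$ contains the Steiner tree problem, which is APX-hard [1].

The second result does not follow by separating large demands from small ones as in [3]. With several batch sizes, $d$ can be small relative to one size and very large relative to another. Nor can the sizes be rounded, since a cut that falls one unit short may require a whole extra batch. We instead decompose the vector of demand and batch sizes exactly, and use uncrossing to avoid paying for a small batch at two different scales.

Section 2 contains the hardness result. Section 3 gives the structure theorem and the approximation scheme, and Section 4 derives the extended formulation.

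We use standard facts on network flows without comment. In a network with source $s$ and sink $t$, a *cut* is a node set $X$ with $s\in X$ and $t\notin X$. The set of arcs leaving it is $\delta^+(X)$. We write $u(E)=\sum_{e\in E}u(e)$. A capacity vector $u$ *carries* $D$ if $u(\delta^+(X))\ge D$ for every cut $X$. A *chain* is a family of cuts totally ordered by inclusion.

## 2. MFOC is hard to approximate within $2-\varepsilon$

In this section there is one source $s$ and one sink $t$. We first recall the known upper bound.

**Proposition 2.1** (see [2]). *Sending all $d$ units along a shortest path for the arc lengths $dp_a+\min_iw_a^i\lceil d/C_i\rceil$ costs at most $2Z^*$.*

**Proof.** Take an optimal solution with acyclic flow, so that $f_a\le d$. Write $f_a=\sum_if_a^i$ with $0\le f_a^i\le C_iy_a^i$. Then $(f_a^i/d)\lceil d/C_i\rceil\le2y_a^i$. Hence the unit flow $f/d$ has total length at most $2Z^*$, and so does one of its paths. $\square$

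The lower bound uses the following consequence of a theorem of Trevisan [13]. *For every constant $\rho$ there is a constant $B$ such that, unless P = NP, no polynomial algorithm approximates Minimum Cover within ratio $\rho$ on instances whose sets have at most $B$ elements.*

The reduction borrows three devices. Geometrically spaced capacities are used in [2] to encode the priority Steiner instances of [4]. Cuts that fall just short of the demand appear in [9]. Recursive composition is used for the group Steiner problem in [10].

**Theorem 2.1.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial algorithm has ratio $2-\varepsilon$ for MFOC with one source and one sink, when $L$ is part of the input. This holds for undirected graphs and for acyclic directed graphs, under either one of the following restrictions:*

(i) *all flow costs are zero;*

(ii) *$\lfloor d/C_i\rfloor=1$ for every $i$.*

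**Proof.** Choose $\gamma\le\varepsilon/5$ with $1/\gamma$ a positive integer. Take $B$ for the ratio $\rho=8/\gamma^2$, and put $h=4B/\gamma$.

Let $\mathcal F$ be a family of sets of size at most $B$ that covers an $n$-element set $U$. We may assume that $\mathcal F$ is closed under taking nonempty subsets. By trying all values, we may also assume that the size $k$ of a minimum cover is known. Then $n\le Bk$, and $U$ has a partition into exactly $k$ members of $\mathcal F$.

*Construction.* Consider words $\omega$ of length at most $h$ over the $2n$ letters $U\times\{0,1\}$. For each word we define a graph $\Gamma_\omega$ with two poles. If $|\omega|=h$, it is a single edge.

If $|\omega|<h$, start with nodes $(i,x)$ for $0\le i\le k$ and $0\le x\le n$. The poles are $(0,0)$ and $(k,n)$. For every $F\in\mathcal F$, join $(i,x)$ to $(i+1,x+|F|)$, whenever both exist, by a *branch* labelled $F$. The branch is a series composition of new copies of $\Gamma_{\omega(u,0)}$ and $\Gamma_{\omega(u,1)}$ for all $u\in F$. The two copies belonging to $u$ are consecutive, and their common pole is called a *port* of the pair $(\omega,u)$.

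Let $\Gamma$ be the graph of the empty word. It has polynomial size because $h$ is constant.

Call the pairs $(\omega,u)$ with $|\omega|<h$ *requests*, and number them $1,\dots,P$ in nondecreasing order of $|\omega|$. Request $j=(\omega,u)$ has weight
$$\pi_j=\frac1{hn(2n)^{|\omega|}}.$$
The weights sum to 1. Put $K=h(2n)^h/\gamma$, so that $K\gamma\pi_j\ge2$ for all $j$. Let $\Delta_j=K^{P-j}$ for $0\le j\le P$, and let $d=\Delta_0$.

Let $s=v_0$ be the first pole of $\Gamma$, and add new nodes $v_1,\dots,v_P=t$. The edges are as follows.

| Edge | Batch size | Price |
|---|---|---|
| Each edge of $\Gamma$ | $d$ | $\gamma/(2n)^h$ |
| *Trunk edge* $j$, joining $v_{j-1}$ to $v_j$ | $d-\Delta_j$ | $\pi_j$ |
| A *feeder* joining each port of request $j$ to $v_j$ | $\Delta_j$ | $\gamma\pi_j$ |

Every other facility type has price 2 on the edge, and flow costs are zero. This gives (i). For (ii), give each feeder of request $j$ batch size $d$, price 0 and flow cost $\gamma\pi_j/\Delta_j$ instead. All numbers have polynomially many bits.

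*A solution of cost at most $1+2\gamma$.* Follow a fixed partition of $U$ into $k$ sets at every stage of the recursion. This gives a path through $\Gamma$ that traverses exactly one copy of each $\Gamma_\omega$. It has $(2n)^h$ edges and visits one port of each request.

Send $d-\Delta_1$ units along the trunk. With $\Delta_{P+1}=0$, send $\Delta_j-\Delta_{j+1}$ units along the path to the port of $j$, then over its feeder and along the rest of the trunk. Trunk edge $j$ carries exactly $d-\Delta_j$. The trunk costs 1, while the path and the feeders each cost at most $\gamma$.

An algorithm of ratio $2-\varepsilon$ therefore returns a solution of cost at most $2-\gamma$. We show how to turn any such solution into a cover of size at most $8k/\gamma^2$.

*Served requests.* In both versions, sending $x$ units over a feeder of request $i$ costs at least $\gamma\pi_ix/\Delta_i\ge2x/\Delta_{i-1}$. Hence, for $0\le j\le P$,
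$$\text{the feeders of requests } i>j \text{ carry less than } \Delta_j \text{ in total.}\tag{1}$$
By the case $j=0$, every trunk edge has at least one batch. Thus at most 1 is spent in $\Gamma$. Call request $j$ *served* if trunk edge $j$ has exactly one batch. The served requests have total weight at least $\gamma$.

A copy of $\Gamma_\omega$ is *crossed* if purchased edges inside it connect its poles. Let $g_\omega$ be the number of crossed copies. We claim that
$$g_{\omega(u,0)}+g_{\omega(u,1)}>0\quad\text{if } j=(\omega,u)\text{ is served.}\tag{2}$$

Let $X$ consist of $v_0,\dots,v_{j-1}$ and all nodes connected, by purchased edges of $\Gamma$, to $s$ or to a port of an earlier request. Suppose that $X$ contains no port of $j$. Then flow can leave $X$ only on trunk edge $j$ and on feeders of later requests. By (1), trunk edge $j$ carries more than $d-\Delta_j$, a contradiction.

So a purchased path in $\Gamma$ joins a port of $j$ to $s$ or to a port of an earlier request. Every port in the interior of the two copies meeting at this port of $j$ belongs to a longer word, and hence to a later request. The path must therefore cross one of these two copies. This proves (2).

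*A cover from each crossed word.* For $|\omega|<h$, define
$$e_\omega=\sum_\alpha g_{\omega\alpha}-2ng_\omega,\qquad z_\omega=|\{\alpha:g_{\omega\alpha}=0\}|,$$
where $\alpha$ ranges over the letters. In every crossed copy of $\Gamma_\omega$, choose a simple purchased path between the poles. These paths consist of whole branches. Let $\sigma$ be the sum of the sizes of their labels, counted with multiplicity.

A path that traverses $r$ branches backward has $k+2r$ branches, whose labels have total size at least $n+2r$. Thus $\sigma\ge ng_\omega$, and the paths have at most $kg_\omega+(\sigma-ng_\omega)$ branches altogether. They traverse $2\sigma$ distinct copies of the graphs $\Gamma_{\omega\alpha}$. In particular, $e_\omega\ge0$ for every $\omega$.

If an element $u$ lies in none of these labels, then either $g_{\omega(u,0)}=0$, or there is a crossed copy of $\Gamma_{\omega(u,0)}$ besides those $2\sigma$ copies. There are at most $z_\omega+e_\omega-2(\sigma-ng_\omega)$ such elements. Adding them as singletons gives a cover of size at most
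$$kg_\omega+e_\omega+z_\omega.\tag{3}$$

*One of these covers is small.* Let $\omega_i$ be the prefix of length $i$ of a uniformly random word of length $h$. Write $g_i,e_i,z_i$ for the corresponding quantities, and put $a_i=\Pr[g_i>0]$. We have
$$\mathbb E[g_{i+1}-g_i\mid\omega_i]=e_i/(2n)\ge0 .$$
The cost in $\Gamma$ is at least $\gamma\,\mathbb Eg_h$. Hence $\mathbb Eg_i\le1/\gamma$ for all $i$, and $\sum_{i<h}\mathbb Ee_i\le2n/\gamma$.

The same conditional inequality gives $\Pr[g_i=0,\,g_{i+1}>0]\le\mathbb Eg_{i+1}-\mathbb Eg_i$. Therefore
$$\frac{\mathbb E[z_i\mathbf 1_{g_i>0}]}{2n}=\Pr[g_i>0,\,g_{i+1}=0]\le a_i-a_{i+1}+\mathbb Eg_{i+1}-\mathbb Eg_i .$$
Since $a_0=\mathbb Eg_0$, the right-hand sides sum to at most $1/\gamma$. Using $4n\le kh$, we obtain
$$\sum_{i<h}\mathbb E\big[(kg_i+e_i+z_i)\mathbf 1_{g_i>0}\big]\le\frac{kh+4n}{\gamma}\le\frac{2kh}{\gamma}.\tag{4}$$

By (2), the served requests with $|\omega|=i$ have total weight at most $2a_{i+1}/h$. Consequently
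$$\sum_{i<h}a_i\ge\gamma h/2-1\ge\gamma h/4.$$
Comparing with (4), some word gives a value of at most $8k/\gamma^2$ in (3). All these covers can be constructed in polynomial time, so P = NP by the choice of $B$.

Finally, orient $\Gamma$ from its first pole to its second, the feeders toward the trunk, and the trunk toward $t$. The resulting graph is acyclic. It retains the solution of cost at most $1+2\gamma$ and admits no new solutions. This proves the directed case. $\square$

**Remark 2.1.** The reduction uses an exponentially large demand and prices that vary freely from edge to edge. It does not settle the case of polynomially bounded $d$ with unrestricted $L$.

## 3. MFOC for bounded $L$ and $T$

We first put the problem in a *normal form*. Replace each arc $a$ by $L$ parallel arcs, one for each facility type, followed by an arc with batch size 1 and price $p_a$. Each arc now has one batch size $C_a$, one price $w_a$ and no flow cost. A solution of the new instance gives a solution of the original one at no greater cost. The optimal values agree because the original instance has an optimal flow that is integral.

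For the analysis, we represent a purchased network by a multigraph with one *link* for each batch. We add nodes $s,t$, a link $(s,v)$ for each source $v$, and a link $(v,t)$ for each sink $v$. These added links are called *rigid*, since no further copies of them can be bought. Each has its own type, of size $|b_v|$. There are thus $N=L+1+T$ types, whose sizes we denote by $C_1,\dots,C_N$. The size of a link $e$ is written $C_e$.

### 3.1. The path weights

Let $I$ be a set of types. We regard $x\in\mathbb R^{\{0\}\cup I}$ as a demand $x_0$ together with capacities $x_i$. For $\nu\in\mathbb Z_+^I$, define the *deficit*
$$\ell_\nu(x)=x_0-\sum_{i\in I}\nu_ix_i .$$
A family of vectors is *conformal* if there is no $\nu$ for which one member has positive deficit and another has negative deficit.

The next lemma extends the identity $(kC+r,C)=(C-r)(k,1)+r(k+1,1)$, which underlies the $2k+1$ paths of [3]. It is in the spirit of the sign preserving decompositions of Frank and Tardos [7].

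**Lemma 3.1.** *Let $I\neq\emptyset$, let $M$ be a positive integer, and let $c$ be a rational vector with $0<c_0/M\le c_i\le c_0$ for $i\in I$. Then $c$ is a positive combination of at most $|I|+1$ conformal integer vectors $r$, each satisfying $1\le r_i\le r_0\le N!\,M^N$. For fixed $N$, the combination can be found in time polynomial in $M$ and the length of $c$.*

**Proof.** Consider the cone of vectors $x\ge0$ with the following constraints for all $\nu$ with $\|\nu\|_1\le M$. If $\ell_\nu(c)\ge0$, require $\ell_\nu(x)\ge0$. If $\ell_\nu(c)\le0$, require $\ell_\nu(x)\le0$.

The cone is pointed and contains $c$. Its constraints include $x_0/M\le x_i\le x_0$. Thus every nonzero member is positive, and has negative deficit whenever $\|\nu\|_1>M$. The members of the cone are therefore conformal.

By Carathéodory's theorem, $c$ is a positive combination of at most $|I|+1$ extreme rays. By Cramer's rule, each ray has an integer generator with entries at most $N!\,M^N$. In fixed dimension, the rays and the combination can be found by enumeration. $\square$

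For example, with $d=17$ and batch sizes 10 and 6, we obtain
$$(17,10,6)=(2,1,1)+3\,(3,2,1)+(6,3,2).$$
A network that is feasible for the vector on the left is feasible for each vector on the right. So any network of such links that carries 17 units does so on eight paths of weight 1 and three of weight 3.

The lemma gives a bounded number of paths only when all batch sizes are comparable to the demand. In general we remove the demand in levels, and take a batch size into account once the remaining demand has become small enough.

Fix $0<\varepsilon\le1$ and put $\Phi=N(N+1)+1$. Choose $\eta$ such that $1/\eta$ is a positive integer of order $\Phi/\varepsilon$ and $(1+\eta)^{\Phi+2}\le1+\varepsilon$. Define integers $W(\phi,R)$ recursively by $W(0,R)=1$ and, for $\phi\ge1$,
$$\begin{gathered}
W'=W(\phi-1,R),\qquad K=2\Phi R/\eta,\qquad Q=8KW'/\eta,\\
\bar D=(N+1)RQ^{N+1},\qquad M=\bar D/\eta,\\
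W(\phi,R)=\max\{\bar D+W',\ W(\phi-1,N!\,M^N)\}.
\end{gathered}\tag{5}$$
By induction on $\phi$, these numbers are bounded by polynomials in $R$ and $1/\eta$ that depend only on $N$ and $\phi$. Hence $W(\Phi,1)\le(2/\varepsilon)^\kappa$ for some $\kappa=\kappa(N)$.

A *state* consists of integers $\phi,R$, a set $I$ of *active* types, and a representation $c=\sum_{k=1}^n\mu_kr^k$ in $\mathbb R^{\{0\}\cup I}$ with all $\mu_k>0$. The $r^k$ are conformal positive integer vectors with $r^k_i\le r^k_0\le R$. We also require
$$n\le N+1,\qquad (N-|I|)(N+1)+n\le\phi\le\Phi.\tag{6}$$
The initial state has $\phi=\Phi$, $R=1$, $I=\emptyset$ and $c=d\cdot(1)$.

The procedure stops when $n=0$. Otherwise, take the constants (5) and order the coefficients so that $\mu_1\ge\dots\ge\mu_n$. Let $l$ be the first index such that $l=n$ or $\mu_{l+1}<\mu_l/Q$, and set $\lambda=\mu_l/Q$. Then
$$Q\le\mu_k/\lambda\le Q^{N+1}\quad(k\le l),\qquad \mu_k/\lambda<1\quad(k>l).$$
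In particular, $c_0\le\bar D\lambda$. Perform one of the following steps, and decrease $\phi$ by one.

*Activation.* If some inactive type $i$ has $C_i>\eta\lambda$, add one such type to $I$ and put $c_i=\min\{C_i,c_0\}$. All active capacities now lie between $c_0/M$ and $c_0$. Obtain a new representation from Lemma 3.1, and replace $R$ by $N!\,M^N$.

*Removal of a level.* Otherwise, put
$$\bar c=\sum_k\lfloor\mu_k/\lambda\rfloor r^k,\qquad c'=c-\lambda\bar c.$$
Output the *level* $(\lambda,\bar c_0)$. Continue with $c'$, represented by the coefficients $\mu_k-\lambda\lfloor\mu_k/\lambda\rfloor$. Discard the zero coefficients, which include the one with index $l$.

Both steps preserve (6). In a removal step we have $\bar c_0\le\bar D$ and $c'_0\le(N+1)R\lambda$. Conformality and integrality also give, for every $\nu$,
$$\ell_\nu(\bar c)\,\ell_\nu(c')\ge0,\qquad\text{and}\qquad \ell_\nu(\bar c)>0\ \Rightarrow\ \ell_\nu(\bar c)\ge Q.\tag{7}$$

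Starting from any state, the procedure outputs levels $(\lambda_1,D_1),\dots,(\lambda_q,D_q)$ with
$$q\le\Phi,\qquad\sum_j\lambda_jD_j=c_0,\qquad\sum_jD_j\le W(\phi,R).$$
For fixed $N$ and $\varepsilon$ it runs in polynomial time. Level $j$ will be routed on $D_j$ paths of weight $\lambda_j$.

### 3.2. Two lemmas on chains of cuts

**Lemma 3.2.** *Suppose that $u,g\ge0$ and that $u+g$ carries $D$. There is a chain $\mathcal X$, possibly empty, with $u(\delta^+(X))<D$ for all $X\in\mathcal X$, such that $u+g$ still carries $D$ after $g$ is set to zero on every link that leaves no member of $\mathcal X$.*

**Proof.** Split each link $e$ into a copy of capacity $u(e)$ and cost 0, and a copy of capacity $g(e)$ and cost 1. Take a minimum cost flow of value $D$ and optimal node potentials $\pi$.

Suppose that the second copy of $e=(x,x')$ carries flow. Then $\pi(x')\ge\pi(x)+1$, so $e$ leaves $X_e=\{v:\pi(v)\le\pi(x)\}$. By complementary slackness, no flow enters $X_e$, and all copies of cost 0 that leave $X_e$ are saturated. The net outflow of $X_e$ thus exceeds $u(\delta^+(X_e))$. Since this outflow is positive, $X_e$ is a cut and the outflow equals $D$. The sets $X_e$ are nested and form the required chain. $\square$

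**Lemma 3.3.** *Let $u\ge0$, and let $\mathcal X$ be a chain of cuts of capacity exactly $D$. If every cut comparable with all members of $\mathcal X$ has capacity at least $D$, then $u$ carries $D$.*

**Proof.** Otherwise choose a cut $X$ of capacity less than $D$ that is incomparable with as few members as possible. Let $Y$ be one of those members. By submodularity, $X\cap Y$ or $X\cup Y$ has capacity less than $D$. Both are comparable with $Y$, and with every member that is comparable with $X$. This contradicts the choice of $X$. $\square$

### 3.3. Structure of near optimal solutions

We now distribute the capacity of the links among the levels. At level $j$, capacity is measured in units of $\lambda_j$. A link $e$ offers an integer amount $m_j(e)$ out of its original batch. It also offers a fractional amount $z_j(e)$, which will be paid for separately when a random path uses it. Its *charge* is
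$$\chi(e)=\mathbf 1[\,m_j(e)>0\text{ for some }j\,]+\sum_jz_j(e)\lceil\lambda_j/C_e\rceil .$$

**Proposition 3.1.** *Consider a state and the $q$ levels generated from it. In a network with at most $N$ rigid links, let $\hat c(e)=c_i$ if $e$ has active type $i$, and let $\hat c(e)=C_e$ otherwise. If $\hat c$ carries $c_0$, then there are integer vectors $m_j\ge0$ and real vectors $z_j\ge0$, for $1\le j\le q$, such that:*

(a) *$m_j+z_j$ carries $D_j$;*

(b) *$\sum_j\lambda_jm_j\le\hat c$;*

(c) *$z_j$ vanishes on active links and on rigid links;*

(d) *$\chi(e)\le(1+\eta)^{q+2}$ for every link $e$;*

(e) *if $E$ is a set of active links with $\hat c(E)\ge c_0$, then $m_j(E)\ge D_j$ for all $j$.*

**Proof.** We use induction on $\phi$. If $n=0$, there is nothing to prove.

Suppose that the next step is an activation. Truncating capacities at $c_0$ preserves the hypothesis. The vectors for the next state also serve for the present one, because the next state has more active links and no larger capacities.

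Suppose now that the next step removes the level $(\lambda_1,D_1)=(\lambda,\bar c_0)$. Every inactive link then has size at most $\eta\lambda$. Call a link *small* if it is inactive and not rigid. Put $\theta(e)=C_e/\lambda$ on small links and $\theta(e)=0$ elsewhere.

For a cut $X$, write $\ell_X$ for $\ell_\nu$, where $\nu$ counts the active links of each type in $\delta^+(X)$. The inactive rigid links have total size at most $N\lambda$. Hence (7) and the hypothesis give
$$\ell_X(\bar c)>0\quad\Rightarrow\quad Q\le\ell_X(\bar c)\le\ell_X(c)/\lambda\le\theta(\delta^+(X))+N.\tag{8}$$

*Step 1: Induction for the lower levels.* If $\ell_X(c')>0$, then $\ell_X(c')\le\ell_X(c)$ by (7). The capacities of inactive links are unchanged, so the hypothesis holds for the next state. We obtain $m_j,z_j$ for $2\le j\le q$, with charges at most $(1+\eta)^{q+1}$. For these levels, $D_j\le W'$.

*Step 2: Releasing small links.* For each $j\ge2$, apply Lemma 3.2 with demand $D_j$ and the following vectors. Let $u$ be $\theta/K$ plus the restriction of $m_j$ to the active links. Let $g$ be the restriction of $m_j+z_j$ to the inactive links. By (a) and (c), $u+g$ carries $D_j$. Denote the resulting chain by $\mathcal X_j$. We claim that
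$$\theta(\delta^+(X))<KW'\quad\text{and}\quad\ell_X(\bar c)=0\qquad\text{for all }X\in\mathcal X_j.\tag{9}$$

The first assertion follows from $u(\delta^+(X))<D_j$. That inequality and (e) for the next state also give $\ell_X(c')>0$. Thus $\ell_X(\bar c)\ge0$ by (7). A positive value is excluded by (8), since $Q>KW'+N$. This proves (9).

Let $S$ be the set of small links that leave a member of some $\mathcal X_j$. For every $j\ge2$, set $m_j$ and $z_j$ to zero on the small links outside $S$, and then add $\theta/K$ to $z_j$. By Lemma 3.2, (a) still holds. The added terms increase the charge of a small link by at most
$$\sum_{j\ge2}\frac{C_e}{K\lambda}\Big(\frac{\lambda_j}{C_e}+1\Big)\le\frac{c'_0+\Phi\lambda}{K\lambda}\le\frac{(N+1)R+\Phi}{K}\le\eta.\tag{10}$$

*Step 3: Routing the first level outside $S$.* Put $m_1(e)=\bar c_i$ on active links of type $i$, and $m_1(e)=0$ elsewhere. The choice of $Q$ gives
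$$(1+\eta)(x-4KW')\ge x\qquad\text{for }x\ge Q.\tag{11}$$
Let $\zeta_1=(1+\eta)\theta$. Since $N\le4KW'$, (8) and (11) show that $m_1+\zeta_1$ carries $D_1$.

For $j=2,\dots,q$, let $\zeta_j$ be zero on links that leave a member of $\mathcal X_j$, and $(1+\eta)\zeta_{j-1}$ elsewhere. Note that $\zeta_j\le(1+\eta)^j\theta\le2\theta$. We show by induction on $j$ that $m_1+\zeta_j$ carries $D_1$.

By (9), every member of $\mathcal X_j$ has capacity exactly $D_1$ under $m_1+\zeta_j$. By Lemma 3.3, it suffices to check a cut $X$ that is comparable with all of them. If $\ell_X(\bar c)\le0$, then $m_1$ alone suffices. Otherwise $\ell_X(\bar c)\ge Q$.

A link that leaves both $X$ and a member of the chain must leave either the largest member contained in $X$ or the smallest member containing $X$. By (9), all such links have total $\zeta_{j-1}$-capacity at most $4KW'$. Since $\zeta_{j-1}(\delta^+(X))\ge\ell_X(\bar c)$, inequality (11) yields
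$$\zeta_j(\delta^+(X))\ge(1+\eta)\big(\ell_X(\bar c)-4KW'\big)\ge\ell_X(\bar c),$$
as required. Set $z_1=\zeta_q$. This vector vanishes on $S$.

*Step 4: Verification.* We have proved (a), and (c) holds by construction. Property (b) follows from $c=\lambda\bar c+c'$ on active links. On inactive links, $m_1=0$ and no $m_j$ has increased. For (e), observe that $\ell_\nu(c)\le0$ implies both $\ell_\nu(\bar c)\le0$ and $\ell_\nu(c')\le0$, by (7). The first inequality handles $j=1$, and the second handles $j\ge2$ by induction.

It remains to check (d). Active and rigid links have charge at most 1. A link in $S$ receives nothing from the first level, so by (10) its charge is at most $(1+\eta)^{q+1}+\eta$. A small link outside $S$ has charge at most
$$(1+\eta)^q\,\frac{C_e}{\lambda}\Big(\frac{\lambda}{C_e}+1\Big)+\eta\le(1+\eta)^{q+1}+\eta .$$
Both bounds are at most $(1+\eta)^{q+2}$. $\square$

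**Theorem 3.1.** *Fix $L$, $T$ and $0<\varepsilon\le1$. From the supplies and batch sizes alone, one can compute in polynomial time positive weights $\rho_1,\dots,\rho_W$, with $W\le(2/\varepsilon)^{\kappa}$ and $\kappa$ depending only on $L$ and $T$, that have the following property.*

*For every feasible solution $(y,f)$ in normal form, there are random source to sink paths $P_1,\dots,P_W$ whose union is acyclic. Sending $\rho_l$ along $P_l$ for each $l$ meets all supplies and demands exactly, and the resulting flow $f'$ satisfies*
$$\mathbb E\,\lceil f'_a/C_a\rceil\le(1+\varepsilon)\,y_a\qquad\text{for every arc }a.$$

**Proof.** Run the procedure from the initial state, and list each $\lambda_j$ exactly $D_j$ times. Cancel the cycles of $f$. Take $y_a$ links for each arc that still carries flow, and add the rigid links. This network is acyclic and carries $d$, so Proposition 3.1 applies.

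For level $j$, split every link into a first copy of capacity $m_j(e)$ and a second copy of capacity $z_j(e)$. Take a flow of value $D_j$. It lies in the flow polytope with the integer capacities $m_j(e)$ and $\lceil z_j(e)\rceil$. It is therefore the mean of a random integral flow of value $D_j$ within those capacities. This integral flow is a sum of $D_j$ paths, to which we give weight $\lambda_j$.

Let $Y_j(e)$ be its value on the second copy of $e$, so that $\mathbb EY_j(e)\le z_j(e)$. By (b), the weighted flow on the first copies of $e$, summed over all levels, fits in one batch. The total flow on $e$ thus needs at most
$$\mathbf 1[\,m_j(e)>0\text{ for some }j\,]+\sum_jY_j(e)\lceil\lambda_j/C_e\rceil$$
batches. The expectation is at most $\chi(e)\le1+\varepsilon$. Summing over the links of an arc gives the stated bound.

By (b) and (c), no rigid link is ever overloaded. Since the total flow is $d$, all rigid links are saturated. Deleting them from the paths leaves exactly the required supplies and demands. $\square$

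### 3.4. The approximation scheme

It remains to find good paths for the known weights. We use a version of the auxiliary graph of [3, Section 3.2]. The moves are ordered as in the pebbling argument for acyclic graphs of Fortune, Hopcroft and Wyllie [6].

Let $(V,A)$ now denote the graph in normal form. The auxiliary graph $H$ has node set $V^W$. A node records the positions of $W$ tokens, of weights $\rho_1,\dots,\rho_W$. It is *initial* if the tokens at each source $v$ have total weight $b_v$. It is *final* if the tokens at each sink $v$ have total weight $-b_v$.

An arc $g$ of $H$, called a *move*, takes a nonempty set $J$ of tokens from the tail of an arc $a\in A$ to its head. The move buys $n_g=\lceil\rho(J)/C_a\rceil$ batches on $a$ and has length $w_an_g$.

**Theorem 3.2.** *For fixed $L$ and $T$, MFOC has a deterministic polynomial time approximation scheme, in both directed and undirected graphs. For $0<\varepsilon\le1$, a shortest path in $H$ from an initial node to a final node gives a solution of cost at most $(1+\varepsilon)Z^*$. On an input of length $m$, it can be found in time $m^{O((2/\varepsilon)^\kappa)}$.*

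**Proof.** Consider any path in $H$ from an initial node to a final node. Adding up the flows and the purchases of its moves gives a feasible solution whose cost is the length of the path.

Conversely, take paths $P_1,\dots,P_W$ as in Theorem 3.1. Process the arcs of their union in topological order of their tails. When arc $a$ is reached, every token whose path uses $a$ is at its tail. Move all these tokens together. This gives a path in $H$ that buys exactly $\lceil f'_a/C_a\rceil$ batches on each arc $a$.

Apply this to an optimal solution. The resulting random path has expected length at most $(1+\varepsilon)Z^*$, so a shortest path is no longer than this. The time bound follows because $H$ has $|V|^W$ nodes and at most $|A|(2|V|)^W$ arcs. $\square$

## 4. An extended formulation for MFOC

The extended formulations of [3] for OFOC and TFOC gave integer optima in all the tests reported there, but no general bound on their gap was proved. The graph $H$ yields a formulation with a guaranteed bound, although its size makes it of theoretical interest only.

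Let $\Xi$ be the polyhedron of nonnegative unit flows in $H$ from the set of initial nodes to the set of final nodes. For an instance in normal form, define the formulation **EF**:
$$\begin{aligned}
\text{Min}\quad&\sum_aw_ay_a\\
\text{s.t.}\quad&f\text{ meets all supplies and demands},\\
&0\le f_a\le C_ay_a &&(a\in A),\\
&\sum_{g\text{ a move along }a}n_g\xi_g\le(1+\varepsilon)y_a &&(a\in A),\\
&\xi\in\Xi,\quad y\text{ integer}.
\end{aligned}$$

**Theorem 4.1.** *For fixed $L$, $T$ and $0<\varepsilon\le1$, EF is a valid formulation of MFOC of polynomial size, and its constraints do not depend on the costs. For all nonnegative costs, the value $Z_{\rm LP}$ of its LP-relaxation satisfies*
$$Z_{\rm LP}\le Z^*\le(1+\varepsilon)Z_{\rm LP}.$$

**Proof.** The size bound and the independence from the costs follow from the construction of $H$. Given a feasible solution $(y,f)$, let $\xi$ be the mean incidence vector of the random path constructed in the proof of Theorem 3.2. By Theorem 3.1, $(y,f,\xi)$ satisfies EF. Conversely, the constraints of EF include those of MFOC. So EF is valid and $Z_{\rm LP}\le Z^*$.

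In any solution of the relaxation, the unit flow $\xi$ has length at most $(1+\varepsilon)\sum_aw_ay_a$. Every path in $H$ from an initial node to a final node has length at least $Z^*$, and cycles have nonnegative length. Hence $\xi$ has length at least $Z^*$, which gives the second inequality. $\square$
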